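# The Inertial Shrinking Projection Algorithm on a Homothety: A Sharp Logarithmic Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of the inertial shrinking projection algorithm for a homothety $Tz=q+\beta(z-q)$, $0\le\beta<1$, of a Hilbert space of dimension at least two, up to constant factors in the exponent. The inertial parameters are assumed nonnegative and bounded away from $1$, and the relative depths $\varepsilon_n$ of the cuts small, nonincreasing and slowly varying. With equal starting points the error is $\exp(-\Theta(\tau_n))$, where $\tau_n=\sum_{k<n}\varepsilon_k$. In the worst case over the second starting point it is
$$\exp\Big(-\Theta\Big(\sqrt{\tau_n}+\sum_{k<n}\frac{\varepsilon_k}{\log(1/\varepsilon_k)}\Big)\Big),$$
and this case occurs arbitrarily close to the first starting point. For the mapping and parameters of a planar test of Alizadeh and Moradlou, an arbitrarily small displacement can turn an error $O(n^{-3/8})$ into $\exp(-\Theta(\sqrt{\log n}))$.

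*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K05.

*Key words and phrases.* Inertial algorithm, Shrinking projection, Rate of convergence, Instability.

## 1. Introduction and Preliminaries

Inertial methods go back to Polyak [10]. They extrapolate from the last two iterates, so they need two starting points. The second point is usually regarded as harmless. We show that for shrinking projections it can change the order of convergence, even on the simplest contraction.

Let $H$ be a real Hilbert space with $\dim H\ge2$. We write $P_K$ for the metric projection onto $K$ and $F(T)$ for the fixed point set of $T$.

In 2008, Takahashi, Takeuchi and Kubota [12] proposed projecting a fixed anchor onto the intersection of all half-spaces generated so far. Kimura and Takahashi [6] proved convergence for relatively nonexpansive mappings in Banach spaces under weaker conditions on the coefficients. In 2018, Dong et al. [4] added inertia to the related CQ method, and Chidume et al. [3] added it to the shrinking method. Recently, Alizadeh and Moradlou [2] studied a scheme whose Hilbert space form is
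$$
\begin{cases}
t_0,t_1\in H,\qquad K_1=H,\\
u_n=t_n+\mu_n(t_n-t_{n-1}),\\
z_n=\rho_nu_n+(1-\rho_n)Tu_n,\\
v_n=\eta_nz_n+(1-\eta_n)Tu_n,\\
K_{n+1}=\{z\in K_n:\ \|z-v_n\|\le\|z-u_n\|\},\\
t_{n+1}=P_{K_{n+1}}t_0,
\end{cases}\tag{1.1}
$$
with $\eta_n,\rho_n\in[0,1]$. They proved that $t_n\to P_{F(T)}t_0$ for relatively nonexpansive $T$ when $\mu_n\in(0,1)$, $\liminf(1-\eta_n)>0$ and $\rho_n\to1$.

The evidence for speed in [2] is numerical. All three test mappings are homotheties
$$Tz=q+\beta(z-q),\qquad 0\le\beta<1,$$
and in each test $t_1$ lies off the line through $t_0$ and $q$. We ask: *how fast does (1.1) converge on a homothety, and what can it cost to start off this line?*

We know of no earlier answer. Three related phenomena are known. Kelley's cutting plane method [5], which also keeps all its cuts, can be very slow on specially built problems of high dimension [8, Section 3.3.2]. Inertia can slow a first-order method, depending on the shape of the trajectory [11]. Halbey et al. obtained slow planar Frank–Wolfe trajectories by tuning the initial point; see the account in [9, Appendix A.4]. In our problem too the mapping is fixed and the trajectory is planar.

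Assume $t_0\ne q$. After translating and scaling, $q=0$ and $t_0=e$ is a unit vector. Put
$$\varepsilon_n=\tfrac12(1-\beta)(1-\eta_n\rho_n)\le\tfrac12,$$
and suppose $\varepsilon_n>0$. Then $v_n=(1-2\varepsilon_n)u_n$, so
$$K_{n+1}=K_n\cap E_n,\qquad E_n=\{z:\ \langle z,u_n\rangle\le(1-\varepsilon_n)\|u_n\|^2\}.$$
By induction, all iterates lie in a plane through $0$, $t_0$ and $t_1$. We identify it with $\mathbb R^2$ so that $e=(0,1)$, and write
$$z=(x(z),y(z)),\qquad t_n=(x_n,y_n),\qquad g(z)=1-\|z-e\|^2,\qquad g_n=g(t_n).$$

Fix $\mu\in(0,1)$ and $A\ge0$. We assume throughout:

- **(C1)** $0\le\mu_n\le\mu$ for all $n$, and $\varepsilon_1\le\big(\frac{1-\mu}{1+\mu}\big)^2$.
- **(C2)** $\varepsilon_n>0$ and $0\le1/\varepsilon_{n+1}-1/\varepsilon_n\le A$ for all $n$.
- **(C3)** $\lim\varepsilon_n<\varepsilon_*$, where $\varepsilon_*>0$ is a sufficiently small constant depending only on $\mu$ and $A$.

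The bound on $\varepsilon_1$ keeps the collinear iteration from overshooting the fixed point. Condition (C3) is automatic if $\varepsilon_n\to0$. Define
$$\tau_n=\sum_{k<n}\varepsilon_k,\qquad \sigma_n=\sum_{k<n}\frac{\varepsilon_k}{\log(1/\varepsilon_k)},\qquad \Lambda_n=\sqrt{\tau_n}+\sigma_n .$$
By (C2), $\tau_n\to\infty$ and $\varepsilon_{n+1}/\varepsilon_n\to1$. The letters $c,C$ denote positive constants depending only on $\mu$ and $A$. We also put
$$r=\frac{2\mu}{1+\mu},\qquad b=\frac2{1-\mu}.$$

**Lemma 1.1.** *The following hold for $n\ge2$, and also for $n=1$ if $t_1=t_0$.*

1. *$g_n>0$, $\|t_n\|^2\le g_n$, $g_n/2\le y_n\le g_n$, and $\|t_m-t_n\|^2\le g_n-g_m$ for $m\ge n$.*
2. *If $t_n\in E_n$, then $t_{n+1}=t_n$. Otherwise $t_{n+1}\in\partial E_n$.*
3. *$t_n$ and $u_n$ depend continuously on $t_1$ wherever $u_1,\dots,u_{n-1}\ne0$.*

*Moreover, $t_n\to0$.*

*Proof.* For $z\in K_n$, the projection inequality gives $\|z-t_n\|^2\le g_n-g(z)$. The origin is interior to $K_n$, and $2y_n=g_n+\|t_n\|^2$. This proves (1).

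If $t_{n+1}$ is interior to $E_n$, it minimizes the distance to $e$ over $K_n$ locally, hence globally. This proves (2).

For (3), argue by induction. If $z\in K_n$ and $0<\kappa<1$, then $\kappa z$ satisfies every constraint strictly, so it remains feasible after a small perturbation. Limits of feasible points are feasible. Uniqueness of the projection gives continuity.

By (2), $\langle t_{n+1}-t_n,u_n\rangle\le0$, so $u_{n+1}\in E_n$. Equivalently,
$$2\varepsilon_n\|u_n\|^2\le\|u_n\|^2-\|u_{n+1}\|^2+\|u_{n+1}-u_n\|^2.$$
By (1), the last terms are summable, and $\{t_n\}$ and $\{u_n\}$ have a common limit. Since $\tau_n\to\infty$, this limit is $0$. □

**Lemma 1.2.** *Suppose that $\|t_n\|\ge r\|t_{n-1}\|$ for some $n\ge2$, or that $t_1=t_0$ and $n=1$. Then this inequality holds at all later indices, and for all large $n$,*
$$\|t_n\|<(1+b\varepsilon_n)\|u_n\|,\qquad \|t_{n-1}\|\le(1+C\varepsilon_n)\|t_n\|.\tag{1.2}$$

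*Proof.* Put $d_n=(\|t_{n-1}\|/\|t_n\|-1)^+$ and $m_n=(\|t_n\|/\|u_n\|-1)^+$. We have $\|u_n\|\ge(1-\mu d_n)\|t_n\|$, and Lemma 1.1(2) gives $\|t_{n+1}\|\ge\min\{\|t_n\|,(1-\varepsilon_n)\|u_n\|\}$. Hence, if $1+d_n\le1/r$,
$$m_n\le rd_n,\qquad d_{n+1}\le\frac{m_n+\varepsilon_n}{1-\varepsilon_n}.$$
Since $\varepsilon_n\le(1-r)^2$, it follows that $1+d_{n+1}\le(2-r)/(1-\varepsilon_n)\le1/r$. The two inequalities therefore hold from then on, and
$$\limsup\frac{m_n}{\varepsilon_n}\le\frac r{1-r-\lim\varepsilon_n}.$$
As $r/(1-r)=\mu b$, the right side is less than $b$ by (C3). Both parts of (1.2) follow. □

**Remark 1.3.** Let $t_1=t_0$. Lemma 1.2 and induction show that $u_n$ lies on the $y$-axis, that $0<y(u_n)\le y_n$, and that $t_{n+1}=(1-\varepsilon_n)u_n$. Together with (1.2), this gives
$$\tau_n\le\log(1/\|t_n\|)\le C\tau_n+O(1).$$

We prove that in the worst case $\tau_n$ must be replaced by $\Lambda_n$. The mechanism has two parts.

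- A slightly tilted cut throws the iterate sideways. Returning from a distance $X$, in suitable units, takes about $X^2$ steps and brings almost no progress.
- The cuts made on the way back forbid a similar excursion for about $X^2$ productive steps. Excursions of different sizes can be interleaved, and each size costs the same total time.

The logarithms in $\Lambda_n$ come from counting the available sizes. The square root arises because their number is also limited by the logarithm of the reciprocal error.

## 2. Main Results

We first construct slow trajectories, and then show that no trajectory is slower in order.

**Theorem 2.1.** *Let $Tz=q+\beta(z-q)$ with $0\le\beta<1$, let $t_0\ne q$, and assume (C1)–(C3). There is $C=C(\mu,A)$ such that every neighbourhood of $t_0$ contains a point $t_1$ for which the sequence (1.1) satisfies*
$$\limsup_{n\to\infty}\frac{\log(1/\|t_n-q\|)}{\Lambda_n}\le C .$$

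*Proof.* Take $t_1=(s,1)$. We select $s$ by nested compact intervals, as in the itinerary argument of one-dimensional dynamics [7]. We repeatedly use the fact that a continuous function taking the values $\pm a$ maps some subinterval onto $[-a,a]$, with endpoints going to endpoints. Put
$$B=(b+1)^2,\qquad X_0=\lceil2B\rceil,\qquad Q=14X_0^2 .$$

Let $I$ be a compact interval. Call $(n,I)$ *quiet* if, for all $s\in I$, the number $h=y(u_n)$ is positive and
$$|x_n|\le\tfrac12\sqrt{\varepsilon_n}\,h,\qquad 0\le y_n-h\le b\varepsilon_nh,\qquad (1-\varepsilon_k)\|u_k\|\ge(1-\tfrac14\varepsilon_n)h\quad(k<n).\tag{2.1}$$
Call it *$\gamma$-admissible* if, in addition, $\varepsilon_n\le\gamma$, $h\le\gamma$ on $I$, and $x(u_n)/(\sqrt{\varepsilon_n}\,h)$ takes both values $\pm\sqrt\gamma$ on $I$.

Steps 1–4 prove the following claim, and Step 5 iterates it.

**Claim.** *There is $\gamma_0=\gamma_0(\mu,A)\in(0,2^{-40}]$ with the following property. Let $\gamma\le\gamma_0$, let $(n_0,I)$ be $\gamma$-admissible, and put $\varepsilon=\varepsilon_{n_0}$ and $D=\lfloor\frac1{40}\log_2(1/\gamma)\rfloor$. Then there is a $\gamma$-admissible pair $(n_1,I_1)$ with $I_1\subset I$ and $\varepsilon_{n_1}\ge\varepsilon/2$ such that, on $I_1$,*
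$$16^D\varepsilon\le\log\frac{y(u_{n_0})}{y(u_{n_1})}\le C\,16^D\varepsilon,\qquad \tau_{n_1}-\tau_{n_0}\ge\tfrac12D\,16^D\varepsilon.\tag{2.2}$$

**Step 1.** We rescale the iteration.

Let $h=y(u_{n_0})$ and $\omega=\sqrt\gamma$. Introduce affine coordinates $(\xi,f)$ by
$$z=h\,(\sqrt\varepsilon\,\xi,\ 1-\varepsilon f).$$
Let $t_n$ and $u_n$ have coordinates $(\xi_n,f_n)$ and $(\zeta_n,p_n)$, so that $p_{n_0}=0$. We work for at most $\gamma^{-1/5}$ steps in the box $|\xi|\le\gamma^{-1/10}$, $|f|\le\gamma^{-1/5}$. Step 4 confirms that these limits are respected. The symbol $o(1)$ denotes a quantity tending to $0$ with $\gamma$, uniformly for fixed $\mu$ and $A$.

Substitution gives $E_n=\{f\ge\ell_n(\xi)\}$, where
$$\ell_n(\xi)=p_n+\lambda_n+\alpha_n\zeta_n(\xi-\zeta_n),$$
$$\alpha_n=\frac1{1-\varepsilon p_n},\qquad \lambda_n=\alpha_n\frac{\varepsilon_n}\varepsilon\big(\varepsilon\zeta_n^2+(1-\varepsilon p_n)^2\big).$$
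By (C2), $1\le\varepsilon/\varepsilon_n\le1+A\gamma^{4/5}$. Thus $\alpha_n$ and $\lambda_n$ are $1+o(1)$. Define the convex function
$$F_n(\xi)=\max\big\{\tfrac14+\xi^2,\ \ell_k(\xi)\ (n_0\le k<n)\big\}.$$
By (2.1), $K_{n_0}$ contains the disc of radius $(1-\varepsilon/4)h$ about $0$. This disc contains the points of the box with $f\ge\frac14+\xi^2$. Hence every point of the box with $f\ge F_n(\xi)$ lies in $K_n$. The slopes of $F_n$ in the box are at most $2\gamma^{-1/10}$ in absolute value, so moving $\xi$ by $\omega$ changes $F_n$ by $o(1)$.

Call a time $n$ *ready* on the current interval if $\zeta_n$ maps this interval onto $[-\omega,\omega]$ and, throughout it,
$$|\xi_n|\le B,\qquad -\tfrac14\le p_n-f_n\le b,\qquad F_n\le p_n+\tfrac12\ \text{ between }0\text{ and }\xi_n.\tag{2.3}$$
After shrinking $I$, the time $n_0$ is ready.

At a ready time, $\ell_n=p_n+1+o(1)$ across the box. Also,
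$$P_{E_n}e=e-au_n,\qquad a=\frac{y(u_n)}{\|u_n\|^2}-(1-\varepsilon_n)\ge\frac1{2\gamma}.$$
The $\xi$-coordinate of this point is $\varphi=-a\zeta_n$. It takes every value of modulus at most $\frac12\gamma^{-1/2}$. If $|\varphi|\le\gamma^{-1/10}$ and $F_n(\varphi)\le p_n+\frac34$, then $P_{E_n}e\in K_n$, and so $t_{n+1}=P_{E_n}e$. In that case
$$\xi_{n+1}=\varphi,\qquad f_{n+1}=p_n+1+o(1),\qquad 0\le p_{n+1}-f_{n+1}\le b-1.\tag{2.4}$$
The last assertion follows from $p_{n+1}-f_{n+1}=\mu_{n+1}(f_{n+1}-f_n)$ and $\mu(b+1)<b-1$.

**Step 2.** We describe a *short round*, which leads from a ready time $n$ to the ready time $n+1$.

Pass to a subinterval that
$$Z=(1+\mu_{n+1})\varphi-\mu_{n+1}\xi_n$$
maps onto $[-\omega,\omega]$. There $\varphi$ is within $\omega$ of a point between $0$ and $\xi_n/2$. By (2.3), formula (2.4) applies. Hence
$$\zeta_{n+1}=Z,\qquad |\xi_{n+1}|\le\tfrac12|\xi_n|+\omega.\tag{2.5}$$
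Between $0$ and $\xi_{n+1}$ we have $F_{n+1}\le p_n+1+o(1)\le p_{n+1}+o(1)$. So $n+1$ is ready.

We also record how to leave the rescaled coordinates. Suppose that a short round ends at time $n_1$, with
$$|\xi_{n_1}|\le\tfrac13,\qquad 0\le p_k\le p_{n_1}-1+o(1)\quad(n_0\le k<n_1).\tag{2.6}$$
Put $h_1=y(u_{n_1})=h(1-\varepsilon p_{n_1})$. The ratios $h_1/h$ and $\varepsilon_{n_1}/\varepsilon$ are at most $1$ and equal $1+o(1)$. The first two conditions of (2.1) at time $n_1$ follow from (2.6) and (2.4). For $n_0\le k<n_1$,
$$(1-\varepsilon_k)\|u_k\|\ge h\big(1-\varepsilon(p_k+1)\big)\ge h_1-o(1)\,\varepsilon h,$$
and for $k<n_0$ the left side is at least $(1-\varepsilon/4)h\ge h_1$. Thus time $n_1$ and the current interval form a quiet pair. Since $\zeta_{n_1}$ takes the values $\pm\omega$, the pair is $\gamma$-admissible.

**Step 3.** We describe a *long round* of amplitude $X$, where $X_0\le X\le4^DX_0$.

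It starts at a ready time $m$ satisfying
$$|\xi_m|\le\tfrac12,\qquad F_m\le p_m+\tfrac12\ \text{ on }[-X,X],\tag{2.7}$$
and ends at time $n=m+\lfloor X^2/(2B)\rfloor\ge m+2$. Pass to a subinterval $I'$ that $\varphi$ maps onto $[-X,X]$, endpoints to endpoints. On $I'$, (2.4) holds at time $m$.

We show by induction on $k$ that, as long as $\zeta_{m+1},\dots,\zeta_k\ge\frac12$, the points $t_{m+1},\dots,t_{k+1}$ lie on $\partial E_m$ and
$$\xi_{k+1}=\min\{\xi_k,\ \zeta_k-\chi_k/\zeta_k\},\qquad 0.9\le\chi_k\le b+1.\tag{2.8}$$
Without inertia, this is a perturbation of Boole's map $\xi\mapsto\xi-1/\xi$ [1].

The lines $\ell_k$ and $\ell_m$ cross at a point $z$ with abscissa $\xi^*=\zeta_k-\chi_k/\zeta_k$, where
$$\chi_k=\frac{\lambda_k+p_k-\ell_m(\zeta_k)}{\alpha_k-\alpha_m\zeta_m/\zeta_k}.$$
The difference $p_k-\ell_m(\zeta_k)$ vanishes for $k\ge m+2$. For $k=m+1$ it is within $o(1)$ of $[0,b-1]$, by (2.4). This gives the bounds on $\chi_k$. We have $\ell_k(\xi)\le\ell_m(\xi)$ exactly when $\xi\le\xi^*$, so $t_{k+1}=t_k$ if $\xi_k\le\xi^*$.

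Otherwise $-B\le\xi^*<\xi_k\le X$. Then $z\in K_{k+1}$, by (2.7) and the induction hypothesis. Compare the ratios $x/y$ of the vectors $u_m$, $e-z$ and $u_k$, all of which have $y>0$. Since $z$ lies on $\partial E_m$ to the left of $P_{E_m}e$, the second ratio is at least the first. The second is at most $2Bh\sqrt\varepsilon$, while the third is at least $\sqrt\varepsilon/3$. Hence $e-z$ is in the cone generated by $u_m$ and $u_k$. Both constraints are active at $z$, so $t_{k+1}=z$. This proves (2.8).

Put $\delta_k=\xi_k-\xi_{k+1}\ge0$. From $\zeta_{m+1}\ge\frac12\ge\xi_m$ we get $\xi_m\le\xi_{m+1}\le\zeta_{m+1}$. Thus $\delta_{m+1}\le\chi_{m+1}/\zeta_{m+1}$, and later $\delta_k\le\mu\delta_{k-1}+\chi_k/\zeta_k$. Therefore
$$\delta_k\le\frac{b(b+1)}{2\min_{m<i\le k}\zeta_i}.\tag{2.9}$$
Let $s_0$ be the endpoint of $I'$ with $\varphi=X$. At $s_0$, induction with (2.9) gives
$$\zeta_k\ge X-(k-m)B/X\ge X/2\qquad(m<k\le n).$$

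Consider the largest subinterval of $I'$ that starts at $s_0$ and on which
$$\zeta_k\ge\tfrac12\quad(m<k<n),\qquad \zeta_n\ge-\omega.\tag{2.10}$$
It is closed, by Lemma 1.1(3). It is not all of $I'$, because $\zeta_{m+1}<0$ when $\varphi=-X$. So one of the inequalities (2.10) is an equality at its other endpoint. If $\zeta_k=\frac12$ with $k<n$, then (2.8) gives $\zeta_{k+1}\le\xi_{k+1}<-1$, contrary to (2.10). Hence $\zeta_n=-\omega$ there.

We may therefore pass to a subinterval on which (2.10) holds and which $\zeta_n$ maps onto $[-\omega,\omega]$. On it, $\xi_n=\zeta_n+\mu_n\delta_{n-1}\in[-\omega,B]$. Both $f_n$ and $p_n$ equal $p_m+1+o(1)$, and $F_n=\ell_m$ on $[-X,\xi_n]$. So $n$ is ready.

For $m<k<n$ we have $p_m\le p_k\le p_m+b+o(1)$ and $\frac12\le\zeta_k\le3X$. Since $\zeta_k(X'-\zeta_k)\le\min\{3XX',X'^2/4\}$ and $b+2\le X_0^2$, the cuts left behind satisfy
$$\ell_k\le p_m+7X'\min\{X,X'\}\quad\text{on }[-X',X'],\quad\text{for every }X'\ge X_0.\tag{2.11}$$

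**Step 4.** We interleave the rounds and prove the Claim.

For $0\le v<D$, let $J_v$ consist of the multiples $i$ of $16^v$ in $[1,16^D]$ such that, for every $l$ with $v<l\le D$, the interval $[i,i+4^{l+v})$ contains no multiple of $16^l$. These sets are disjoint and do not contain $16^D$. Each $l$ excludes a proportion $4^{v-l}$ of the multiples of $16^v$, so
$$|J_v|\ge\tfrac23\,16^{D-v}.$$
If $i\in J_v$, $i'\in J_{v'}$ and $i<i'$, then
$$i'-i\ge4^{v'}4^{\min\{v,v'\}}.\tag{2.12}$$
This follows from divisibility when $v'\le v$, and from the definition of $J_v$ when $v'>v$.

Perform rounds numbered $0,\dots,Q16^D-1$. For $i\in J_v$, round $Qi$ is long, with amplitude $4^vX_0$. All other rounds are short. From one ready time to the next, $p$ increases by an amount in $[1-o(1),\,b+1]$, and in particular by at least $\frac12$.

We verify (2.7) at the starting time $m'$ of a long round of amplitude $X'$. The preceding $Q-1$ rounds are short, so $|\xi_{m'}|\le\frac13$ by (2.5). On $[-X',X']$, the three kinds of functions defining $F_{m'}$ are bounded as follows.

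- The round number is at least $14X'^2$, so $\frac14+\xi^2\le p_{m'}$.
- A cut made at an earlier ready time $k$ satisfies $\ell_k=p_k+1+o(1)\le p_{m'}+o(1)$.
- If an earlier long round of amplitude $X$ started at time $m$, then (2.12) gives $p_{m'}-p_m\ge7X'\min\{X,X'\}$. By (2.11), its remaining cuts are at most $p_{m'}$.

Thus every round can be carried out. Throughout, $|\xi_k|$ and $|\zeta_k|$ are at most $C4^D$, and $|f_k|$ and $|p_k|$ are at most $C16^D$. The number of steps is at most $CD16^D$. Since $16^D\le\gamma^{-1/10}$, the limits of Step 1 are respected when $\gamma_0$ is small.

The last $Q-1$ rounds are short, so (2.6) holds at the final time $n_1$, and we obtain a $\gamma$-admissible pair. The first part of (2.2) follows from $16^D\le p_{n_1}\le C16^D$. A long round of amplitude $4^vX_0$ takes at least $16^v$ steps. Hence $n_1-n_0\ge\frac23D16^D$, which gives the second part.

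**Step 5.** We start the construction and iterate the Claim.

We may assume $\varepsilon_*\le\gamma_0$. By Lemma 1.2, Remark 1.3 and continuity, for a large $n$ and an arbitrarily small interval $I=[-s_*,s_*]$, the pair $(n,I)$ is quiet, with $\varepsilon_n\le\gamma_0$ and $y(u_n)\le\gamma_0$.

At $s=0$, each $t_{k+1}$ is interior to $K_k$. So, for $s_*$ small, $t_{k+1}=P_{E_k}e\ne e$ for all $k<n$. It follows that, for $s\ne0$, the numbers $x_1,\dots,x_n$ alternate in sign, $x(u_k)$ has the sign of $x_k$, and $|x(u_k)|\ge|x_k|>0$.

Suppose that $(n,I)$ is not $\gamma_0$-admissible. Use the coordinates of Step 1 with $n_0=n$ and $\gamma=\gamma_0$. By reflection symmetry, $\zeta_n$ and $Z$ are odd in $s$, so $|\zeta_n|<\omega$ on $I$. If $|Z|$ reaches $\omega$, Step 2 produces an admissible pair. Otherwise the computation of Step 2 applies on all of $I$. Then $(n+1,I)$ is quiet, the signs still alternate, and $|x(u_{n+1})|\ge2|x(u_n)|$. Since $\{u_n\}$ is bounded, this cannot continue forever. We therefore reach a $\gamma_0$-admissible pair $(n_0,I_0)$.

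Apply the Claim repeatedly to obtain pairs $(n_i,I_i)$, using
$$\gamma_i=\max\{\varepsilon_{n_i},\ \gamma_0\exp(-S_i)\},\qquad S_i=\sum_{k<i}a_k,\qquad a_k=16^{D_k}\varepsilon_{n_k}\le1,$$
where $D_k$ corresponds to $\gamma_k$. The numbers $\gamma_i$ are nonincreasing, and (2.2) shows that $(n_i,I_i)$ is $\gamma_i$-admissible. Since $D_i\ge c\min\{\log(1/\varepsilon_{n_i}),1+S_i\}$, (2.2) also shows that each $i$ satisfies
$$a_i\le C(\sigma_{n_{i+1}}-\sigma_{n_i})\qquad\text{or}\qquad a_i(1+S_i)\le C(\tau_{n_{i+1}}-\tau_{n_i}).$$
If $\sum'$ runs over the indices $k<i$ of the second kind, then
$$\Big(\sum{}'a_k\Big)^2\le2\sum{}'a_k(1+S_k)\le C\tau_{n_i}.$$
Hence $S_i\le C\Lambda_{n_i}$.

Choose $s\in\bigcap_iI_i$. For $n_i\le n\le n_{i+1}$, Lemma 1.1(1), (2.1) and (2.2) give
$$2\|t_n\|\ge g_{n_{i+1}}\ge y(u_{n_{i+1}})\ge y(u_{n_0})\exp\big(-C(S_i+1)\big).$$
Since $S_i\le C\Lambda_n$ and $\Lambda_n\to\infty$, the theorem follows. □

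**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, there is $c=c(\mu,A)>0$ such that, for every $t_1\in H$,*
$$\liminf_{n\to\infty}\frac{\log(1/\|t_n-q\|)}{\Lambda_n}\ge c .$$

*Proof.* If $\|t_n\|<r\|t_{n-1}\|$ for all $n\ge2$, the result follows from $\Lambda_n\le2n$. We may therefore assume (1.2). We consider only indices so large that (1.2) holds, $\varepsilon_n<\varepsilon_*$ and $g_n\le\frac14$.

For a point $z$ with $y(z)\le1$,
$$y(z)=Y\big(g(z)+x(z)^2\big),\qquad Y(v)=1-\sqrt{1-v}.\tag{2.13}$$
The function $Y$ is increasing and $1$-Lipschitz on $[0,\frac34]$.

**Step 1.** We bound the sideways jumps.

If $t_n\notin E_n$, choose $\kappa<1$ with $\kappa t_n\in\partial E_n$. Then $\kappa t_n\in K_{n+1}$ and
$$\kappa\ge(1-\varepsilon_n)\|u_n\|/\|t_n\|\ge1-(b+1)\varepsilon_n .$$
Since $g$ is concave and $g(0)=0$, we get $g_{n+1}\ge\kappa g_n$. Thus, for all large $n$,
$$g_n-g_{n+1}\le(b+1)\varepsilon_ng_n,\qquad 0<y(u_n)\le2g_n.\tag{2.14}$$
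Positivity follows from $y(u_n)\ge\frac12(1+\mu_n)g_n-\mu_ng_{n-1}$ and (C3).

Next,
$$x_n>0\ \text{ and }\ x(u_n)\ge0\quad\Longrightarrow\quad x_{n+1}\le x_n.\tag{2.15}$$
Otherwise $t_{n+1}$ would lie on $\partial E_n$ to the right of $\kappa t_n$ and no higher. It would then be farther from $e$ than the feasible point $\kappa t_n$.

Call $n$ a *right jump* if $x_{n+1}>\max\{0,x_n\}$, and a *left jump* if $x_{n+1}<\min\{0,x_n\}$. At all other steps $x_{n+1}$ lies between $0$ and $x_n$. The *size* of a jump is $\psi_n=|x_{n+1}|/g_{n+1}$.

At a right jump, (2.15) gives $x_n\le0$ or $x(u_n)<0$. In both cases $x_{n+1}\le\|t_{n+1}-t_n\|+\|t_n-t_{n-1}\|$. By Lemma 1.1(1), (2.14) and symmetry, every jump satisfies
$$\psi_n^2\le C\varepsilon_n/g_{n+1}.\tag{2.16}$$

**Step 2.** We charge each step to progress or to a jump.

Put $\pi_n=\log(1+\psi_n^2)$ at jumps and $\pi_n=0$ otherwise. Define
$$R_n=g_n^2+x_n^2,\qquad w_n=\log(R_n/R_{n+1})+2\pi_n,$$
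$$V_n=g_n^2-g_{n+1}^2+|x_{n+1}-x_n|\,(|x_n|+|x_{n+1}|).$$
If $n$ is not a jump, then $V_n=R_n-R_{n+1}$. If it is a jump, then
$$w_n=\log\frac{R_n}{g_{n+1}^2}+\log\frac{R_{n+1}}{g_{n+1}^2},\qquad V_n\le2(R_n-g_{n+1}^2)+2(R_{n+1}-g_{n+1}^2).$$
In both cases,
$$|\log(R_n/R_{n+1})|\le w_n,\qquad V_n\le2w_n\max\{R_n,R_{n+1}\}.\tag{2.17}$$

By (2.13), also $|y_{n+1}-y_n|(y_n+y_{n+1})\le V_n$. Since $t_{n+1}\in E_n$, estimating the two coordinates separately gives
$$
\begin{aligned}
\varepsilon_n\|u_n\|^2&\le\big\langle\mu_n(t_n-t_{n-1})-(t_{n+1}-t_n),\ t_n+\mu_n(t_n-t_{n-1})\big\rangle\\
&\le6(V_{n-1}+V_n).
\end{aligned}
$$
Moreover, $R_n\le4\|t_n\|^2\le C\|u_n\|^2$. If $w_{n-1}+w_n\le1$, then $R_{n\pm1}\le3R_n$, and (2.17) yields
$$\varepsilon_n\le C(w_{n-1}+w_n).\tag{2.18}$$
If $w_{n-1}+w_n>1$, this is trivial.

**Step 3.** We show that similar jumps are separated by progress.

Two jumps have the same *type* if they go to the same side and their sizes both lie in $(1,\infty)$, or both lie in one interval $(0.9^{j+1},0.9^j]$ with $j\ge0$. We prove that jumps $n<n'$ of the same type satisfy
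$$\pi_{n'}\le C\log(g_{n+1}/g_{n'+1}).\tag{2.19}$$

By symmetry, take right jumps. Write $G=g_{n+1}$, $G'=g_{n'+1}$, $x'=x_{n'+1}$ and $a=\min\{x_{n+1},G\}$. Let $k>n$ be the first index with $x_{k+1}\le\frac34a$. We check by induction that $x(u_i)\ge a/2$ for $n<i\le k$. By (2.15), this also gives $x_{i+1}\le x_i$.

For $i=n+1$ we have $x(u_i)\ge x_i\ge a$. For larger $i$ we have $x(u_i)\ge2x_i-x_{i-1}$, so it suffices to prove $x_{i-1}\le\frac43x_i$. This is clear if $a=x_{n+1}$. If $a=G$, then $y_i\le G<\frac43x_i$, and $y_{i-1}\ge y_i$ by (2.13). Hence (1.2) gives
$$x_{i-1}^2-x_i^2\le\|t_{i-1}\|^2-\|t_i\|^2\le C\varepsilon_ix_i^2,$$
which suffices by (C3). In particular, $n'>k$.

Let $z$ be the point of the segment $[t_k,t_{k+1}]$ with $x(z)=\frac34a$. Since $t_k\notin E_k$, $t_{k+1}\in\partial E_k$ and $t_{n'+1}\in E_k$, we have
$$\langle t_{n'+1}-z,u_k\rangle\le0 .$$
Also $z\in K_k$, so $g(z)\le G$. If $x'>\frac34a$, then (2.13) gives $y(z)-y_{n'+1}\le G-G'$. Using $x(u_k)\ge a/2$ and (2.14), we conclude in all cases that
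$$x'\le\tfrac34a+4G(G-G')/a.\tag{2.20}$$

Put $v=1-G'/G\le\log(G/G')$. If the two sizes are at most $1$, then (2.20) gives
$$0.9\,\psi_n(1-v)\le0.75\,\psi_n+4v/\psi_n .$$
So $\psi_n^2\le33v$ and $\pi_{n'}\le41v$. If the sizes exceed $1$, then (2.20) gives $v>1/20$ and $\psi_{n'}\le5G/G'$. In both cases (2.19) follows.

**Step 4.** We sum over the types.

Fix a large $n_0$, let $N>n_0$, and put $L=\log(1/g_N)\ge1$. Let the weights $\nu_n$ be either $1$ for all $n$, or $1/\log(1/\varepsilon_n)$ for all $n$. In both cases they are nonincreasing and at most $1$ for $n\ge n_0$. Sums below run over $n_0\le n<N$.

Since $g_N^2\le R_n\le1$, summation by parts gives $\sum\nu_n\log(R_n/R_{n+1})\le2L$. By (2.18),
$$\sum\nu_n\varepsilon_n\le C_1L+C_1\sum\nu_n\pi_n,\tag{2.21}$$
where $C_1$ depends only on $\mu$ and $A$. Jumps with $\psi_n^2<\varepsilon_n/(2C_1)$ can be absorbed into the left side. Call the other jumps *significant*.

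The first significant jumps of the various types contribute $O(1)$ in total, independently of $N$. Indeed, only two types have unbounded sizes, and $\sum_j0.81^j<\infty$. Every other significant jump $n'$ has a latest significant predecessor $n$ of its type. By (2.19),
$$\nu_{n'}\pi_{n'}\le C\sum_{k=n+1}^{n'}\nu_k\log(g_k/g_{k+1}).$$

Each $k$ occurs at most once for each type. If it occurs for a type with index $j$, the significance of $n$ and the bound (2.16) for $n'$ give
$$c\,\varepsilon_k\le0.81^j\le\min\{1,\ C\varepsilon_k/g_N\}.$$
So $k$ occurs for at most $C\min\{\log(1/\varepsilon_k),L\}$ types. Finally, $\sum\log(g_k/g_{k+1})\le L$. The two choices of weights in (2.21) now give
$$\tau_N\le CL^2+O(1),\qquad \sigma_N\le CL+O(1).$$
Thus $\Lambda_N\le CL+O(1)$. Since $\|t_N\|\le\exp(-L/2)$, the proof is complete. □

**Remark 2.3.** Both theorems allow $\mu_n\equiv0$. The slowdown is therefore caused by the displacement of $t_1$, and no inertial sequence allowed by (C1) removes it. For the classical method of [12], one arbitrarily small error in the first iterate can cause it. We make no claim about the measure of the set of slow starting points, or about parameters $\mu_n\to1$.

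Constant relaxation, as in the scheme of Chidume et al. [3], gives the following special case.

**Corollary 2.4.** *Let $T$ and $t_0$ be as in Theorem 2.1. Let $0\le\mu_n\le\mu<1$, $\rho_n=1$ and $\eta_n=1-\theta$ with $\theta\in(0,1]$, and put $\varepsilon=(1-\beta)\theta/2$. If $\varepsilon$ is sufficiently small in terms of $\mu$, then*
$$\exp\Big(-\frac{C\varepsilon}{\log(1/\varepsilon)}\Big)\le\sup_{t_1}\ \limsup_{n\to\infty}\|t_n-q\|^{1/n}\le\exp\Big(-\frac{c\,\varepsilon}{\log(1/\varepsilon)}\Big),$$
*where $c$ and $C$ depend only on $\mu$. The supremum may be taken over $H$ or over any neighbourhood of $t_0$. For $t_1=t_0$, the upper limit is at most $\exp(-\varepsilon)$.*

*Proof.* Take $A=0$ and note that $\Lambda_n/n\to\varepsilon/\log(1/\varepsilon)$. Apply Theorems 2.1 and 2.2 and Remark 1.3. □

## 3. Illustrations

The rates in this section are consequences of the theorems and involve no simulation.

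**Example 3.1.** Examples 3.1 and 3.2 of [2] take $H=\mathbb R^2$, $q=0$, $t_0=(1,2)$, $\beta=\frac14$ and $\beta=\frac12$ respectively, and
$$\mu_n=\frac1{n+2},\qquad\eta_n=\frac n{n+1},\qquad\rho_n=1-\frac1{(n+2)^2}.$$
Since $\eta_n\to1$, these parameters lie outside the convergence theorem of [2]. A computation gives
$$\frac1{\varepsilon_n}=\frac2{1-\beta}\Big(n+\frac4{n+4}\Big).$$
Thus $\varepsilon_1\le\frac5{24}<\frac14$, and (C1)–(C3) hold with $\mu=\frac13$ and $A=4$. Moreover,
$$\tau_n=\frac{1-\beta}2\log n+O(1),\qquad\sigma_n=O(\log\log n).$$

For $t_1=t_0$, the error is $O(n^{-3/8})$ in the first example and $O(n^{-1/4})$ in the second. For every $t_1$, including the point $(1.2,1.8)$ used in [2], it is eventually at most $\exp(-c\sqrt{\log n})$. For suitable $t_1$ arbitrarily close to $t_0$,
$$\exp(-C\sqrt{\log n})\le\|t_n\|\le\exp(-c\sqrt{\log n})$$
for all large $n$. These trajectories converge more slowly than every negative power of $n$.

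**Example 3.2.** Let $\varepsilon_n=\varepsilon n^{-a}$ with $0\le a\le1$, and let $0\le\mu_n\le\mu<1$. Suppose that $\varepsilon$ is small in terms of $\mu$. The table gives the order of $\log(1/\|t_n-q\|)$ as $n\to\infty$. In the first row the implied constants depend only on $\mu$.

| Exponent | $t_1=t_0$ | Worst $t_1$ |
|---|---|---|
| $a=0$ | $\varepsilon n$ | $\varepsilon n/\log(1/\varepsilon)$ |
| $0<a<1$ | $n^{1-a}$ | $n^{1-a}/\log n$ |
| $a=1$ | $\log n$ | $\sqrt{\log n}$ |

**Conclusion.** Under (C1)–(C3), the worst-case error of the inertial shrinking projection algorithm on a homothety of a Hilbert space is $\exp(-\Theta(\Lambda_n))$. When $\varepsilon_n\to0$, the faster order obtained from equal starting points can be destroyed by an arbitrarily small displacement of the second one. Speed comparisons on such test mappings must therefore account for the starting points as well as the parameters.
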